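# Sharp Thresholds for Representing Hyperbolic Space with Multi-Component Floats

Claude

*Autonomous unpublished manuscript*

## Abstract

Hyperbolic embeddings are hard to store, because rounding errors grow with the distance from the origin. Yu and De Sa write each horizontal coordinate of the upper half-space as a sum of $m$ floats, and prove accuracy up to a radius proportional to $m$. We show that the same format is accurate at every radius if the points are rounded jointly. With $p$-bit floats, $\lfloor\log_2N\rfloor$ components preserve all distances among any $N$ points to within $5\cdot2^{-p}$. The earlier bound is the case $N=1$ of our theorem. Under an explicit condition on $p$, the component count is optimal up to an additive $3$. We also determine how far extra dimensions can replace components. For $p\ge\max\{72,4\log_2N\}$, ordinary floats in $O(\log N)$ times as many dimensions achieve error $O(p^{-2})$ at every radius. Once $N\ge16(p+6)$, no number of dimensions improves this order.

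## 1 Introduction

Hierarchical data is often embedded in hyperbolic space, whose balls have exponentially growing volume. That growth also makes the embeddings hard to store. A code that covers a ball of radius $d$ with bounded error needs $\Omega(d)$ bits [3], so fixed-size coordinates eventually fail.

Existing remedies spend storage in proportion to the radius, on long significands [3], large integers [2], or multi-component floats (MCF) [1, 4]. MCF is attractive because it uses only ordinary floating-point operations. The main theorem of Yu and De Sa [1, Theorem 4] says that each additional component extends the accurate radius by about $p\ln2$.

An embedding, however, occupies only $N$ points of the ball, and the reconstruction loss in [1] depends only on their mutual distances. We are therefore free to choose coordinates that suit the data. We show that **the number of components needed is then bounded by $\log_2N$, however large the radius**. The stored points remain points of the model of [1]. The usual formula gives the distance between two of them, with no auxiliary data.

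Our contributions are as follows.

- We give a joint rounding algorithm in Section 5. In Section 6 we use it to extend the bound of [1] from a ball around the origin to a neighborhood of the convex hull of any finite set.
- We show in Section 6 that extra dimensions can replace components, at the price of an error of order $(mp)^{-2}$.
- We prove matching lower bounds in Section 7. They hold for every way of assigning representable points to the data.

The table summarizes the results for $N$ points in dimension $n$, stored in dimension $n'$. Its middle row assumes $mp\ge\max\{72,4\log_2N\}$ and $m\le p$.

| Format | Worst-case distance error over all radii |
|---|---|
| $m(n'-1)\le\log_2(N/3)$ | unbounded |
| $m\le\frac12\log_2\frac N{p+6}-1$ and $n'>3(n-1)\log_2N$ | $\Theta((mp)^{-2})$ |
| $m\ge\lfloor\log_2N\rfloor$ and $n'=n$ | at most $5\cdot2^{-p}$ |

All proofs are in the Appendix.

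## 2 Related Work

The closest results are those of Yu and De Sa [1] and of van Spengler and Mettes [4], who use floating-point expansions in the Poincaré ball. Both guarantee a radius linear in the number of components. Sala et al. [3] study a tradeoff between precision and dimension for trees. Other coordinate systems and formulas are analyzed in [5, 6, 7, 8]. Input rounding limits these too, unless they are combined with a tiling whose addresses grow with the radius.

Adapting the representation to a finite data set is common in metric algorithms. Examples include hyperbolic spanners with additive error [9, 10], Euclidean metric compression [11], and distance labels [12, 13]. These methods use a shared structure or a special decoder. Our question is which metrics can be realized by the representable points themselves.

We borrow several ideas. Halving arguments and the choice of a largest child are standard in distance labeling [12]. Benjamini and Makarychev [14] lift maps of the horizontal coordinates to hyperbolic space. Reusing coordinates across distant scales goes back to Assouad [15]. Lemma 2 adapts two facts from analysis: the logarithm of a maximal function has bounded mean oscillation [16], and small mean oscillation of a curve's tangent makes its chords almost as long as its arcs [17]. The counting step in Theorem 4 is the standard bound for trees of small rank [18]. We prove the forms that we need.

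## 3 The Representation Problem

**The upper half-space model.** Write a point of $\mathcal U^n$, $n\ge2$, as $x=(x',x_n)$, with horizontal part $x'\in\mathbb R^{n-1}$ and height $x_n>0$. The origin is $O=(0,1)$. The distance $d_H$ satisfies

$$\cosh d_H(x,y)=1+\frac{\|x-y\|^2}{2x_ny_n},\qquad \sinh\frac{d_H(x,y)}2=\frac{\|x-y\|}{2\sqrt{x_ny_n}}.\tag{1}$$

**The known bound.** Put $u=2^{-p}$, so that $\epsilon_{\rm machine}=2u$ in the proof of [1, Theorem 4]. That theorem bounds the error of storing a point within distance $d$ of $O$ by

$$\operatorname{arcosh}\left(1+4u^2+(1+2u)u^{2m}\cosh^2d\right).\tag{2}$$

**Error on a data set.** The *distance error* of an assignment $x\mapsto\hat x$ on a finite set $S$ is

$$\max_{x,y\in S}|d_H(\hat x,\hat y)-d_H(x,y)|.$$

For (2) to guarantee distance error $O(u)$, one needs about $d/\ln(1/u)$ components.

## 4 Multi-Component Floats

Fix $p\ge8$. A *float* is a number $Z2^j$ with $Z,j\in\mathbb Z$ and $|Z|<2^p$. As in the analysis of [1], there is no overflow or underflow. Rounding to nearest satisfies $|\mathrm{fl}(z)-z|\le u\min\{|z|,|\mathrm{fl}(z)|\}$.

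Let $F_m$ be the set of sums of $m$ floats, with $F_0=\{0\}$. Any such sum can be rewritten exactly as a non-overlapping expansion with $m$ terms [19]. An *$m$-component point* has horizontal coordinates in $F_m$ and height in $F_1$. These are the points of the $m$-xMC-Halfspace model of [1].

Define greedy rounding by $R_0(z)=0$ and $R_{k+1}(z)=R_k(z)+\mathrm{fl}(z-R_k(z))$. Then $R_k(z)\in F_k$, and

$$|z-R_{k+1}(z)|\le u|z-R_k(z)|,\qquad |z-R_k(z)|\le2(u/2)^k|z|.\tag{3}$$

The second bound follows by iterating the fact that $|z|\le2^j$ implies $|z-\mathrm{fl}(z)|\le(u/2)2^j$.

Throughout, $h=\lfloor\log_2N\rfloor$.

## 5 Joint Rounding with MCF

We first treat one coordinate. The next lemma makes all pairwise differences almost as accurate as if each had been rounded separately. Put $K=u+5u^2$.

**Lemma 1.** *For every nonempty set $A$ of at most $N$ reals, there is an increasing bijection $\varphi:\mathbb R\to\mathbb R$ with $\varphi(A)\subseteq F_h$ and*

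$$|\varphi(b)-\varphi(a)-(b-a)|\le K|b-a|\qquad(a,b\in\mathbb R).$$

*For $A=\{0\}$, it is the identity.*

Algorithm 1 places medians in $h$ rounds. It writes $\chi(a)=\varphi(a)-a$. Each bounded interval between placed points carries a record $(\beta,k,\rho)$, meaning that $k$ floats added to $\beta$ reach any point of its image to within $\rho$. The choice between the two steps keeps the error from growing with the number of rounds.

---

**Algorithm 1: Joint-Round**

Place a median $a_0$ of $A$ by setting $\varphi(a_0)=0$. In each of $h$ rounds, process every open interval $I$ that is cut out by the previously placed points and meets $A$:

1. Let $c$ be a median element of $A\cap I$, let $a$ be the nearest endpoint of $I$, and put $\ell=|c-a|$. If $I$ is bounded, let $b$ be its other endpoint, $L$ its length, and $(\beta,k,\rho)$ its record.
2. **Attach**, if $I$ is unbounded or $K\ell<3\rho/2$. Set $\varphi(c)=\varphi(a)+\mathrm{fl}(c-a)$. Give the part between $a$ and $c$ the record $(\varphi(a),2,u^2(1+u)\ell)$. Give the other part, if bounded, the record $(\beta,k+1,u\rho)$.
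3. **Refine**, otherwise. Set
$$z=c+\chi(a)+\frac{K\ell-3\rho/2}{KL-3\rho}\,(\chi(b)-\chi(a)),\qquad\varphi(c)=\beta+R_k(z-\beta).$$
Give both parts the record $(\beta,k+1,u\rho)$.

---

After sorting, the algorithm uses $O(N\log N)$ exact arithmetic operations and roundings.

When fewer components are available, we bend the line slowly into new coordinates, so that each coordinate of a point covers only a limited range of scales.

**Lemma 2.** *Let $N\ge2$, $m\ge1$, and*

$$\eta=\frac{225}{(mp-2)^2}+23N\,2^{-mp/3}.\tag{4}$$

*For every set $A$ of at most $N$ reals, there is a map $f:A\to F_m^{3h}$ with*

$$(1-\eta)|a-b|\le\|f(a)-f(b)\|\le(1+\eta)|a-b|\qquad(a,b\in A).$$

## 6 Representing Hyperbolic Space using MCF

Applying Lemma 1 to each horizontal coordinate gives our main result. Here $\operatorname{conv}S$ denotes the hyperbolic convex hull.

**Theorem 1.** *Let $S\subset\mathcal U^n$ have $N\ge1$ points. There is a homeomorphism $\Phi$ of $\mathcal U^n$, equal to the identity when $S=\{O\}$, with the following properties.*

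*(a) For all $x,y\in\mathcal U^n$, $\ |d_H(\Phi(x),\Phi(y))-d_H(x,y)|\le2.1u$.*

*(b) For every $m\ge h$ and every $x\in\mathcal U^n$, there is an $m$-component point $\hat x$ with*

$$d_H(\Phi(x),\hat x)\le\operatorname{arcosh}\left(1+u^2+3(u/2)^{2(m-h)}\varrho(x)^2\right),$$

*where $\varrho(x)=\min\{\sinh d_H(x,S),\ \exp d_H(x,\operatorname{conv}S)\}$.*

*(c) The set $S$ can be stored as $h$-component points of $\mathcal U^n$ with distance error at most $5u$.*

For $S=\{O\}$ and $m\ge1$, part (b) implies (2). For general $S$, the distance to the origin no longer appears. With $h+1$ components, the error in (b) is at most $2u$ on the whole convex hull. Each further component widens the accurate neighborhood by $\ln(2/u)$.

The saving is not hidden in long exponents. If $N\ge2$ and $S$ lies within distance $d$ of $O$, the proof shows that (c) needs only $\log_2(d+p+\log_2(nh))+O(1)$ exponent bits per float. For fixed $N,n,p$, the storage per point is therefore $O(\log d)$ bits, compared with $\Omega(d)$ under (2).

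**Trading components for dimensions.** Lemma 2 gives a bound free of the radius even for ordinary floats, the case $m=1$.

**Theorem 2.** *Suppose that $\eta\le1/2$ in (4). Any $N$ points of $\mathcal U^n$ can be stored as $m$-component points of $\mathcal U^{3h(n-1)+1}$ with distance error at most $3\eta+2u$.*

## 7 Lower Bounds

Let $m\ge1$, $N\ge2$ and $n'\ge n$. For a finite set $S\subset\mathcal U^n$, consider the infimum of the distance error over all assignments of $m$-component points of $\mathcal U^{n'}$. Let $E$ be the supremum of this quantity over sets of at most $N$ points within distance $d$ of $O$.

**Too few floats.** If a point holds too few floats in total, the error grows linearly with the radius.

**Theorem 3.** *Put $W=m(n'-1)$. If $N\ge3\cdot2^W$, then*

$$E\ge\frac{d-W\ln(2^{12}/u)-8}{3(W+1)}.$$

In the plane, Theorem 1 is thus within one component of optimal, even if we ask only for bounded error. For six points in the plane, a single long float per coordinate needs $p=\Omega(d)$, whereas two components of fixed precision suffice.

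**Too few components.** The next bound holds however many dimensions are used.

**Theorem 4.** *Let $L>m$ and $1\le\nu\le p+6$ be integers. Put*

$$\theta=\max\left\{2^{-L}\sum_{i>m}\binom Li,\ \frac1{n'-1}\right\},\qquad\delta=\frac{\theta\,(u/64)^{1/\nu}}{256L^2\nu^2}.$$

*If $N\ge\nu2^{L+1}$ and $d\ge(L-1)\ln(64/u)+\ln(768/\delta^2)$, then $E\ge\delta$.*

**Corollary 5.** *(a) Let $m^*$ be the least $m\ge1$ for which $E\le5u$. If $\min\{N,n'\}\log_2^2N\le2^{-16}u^{-3/4}$, then*

$$\min\left\{h-3,\left\lfloor\frac d{\ln(64/u)}\right\rfloor-1\right\}\le m^*\le\min\left\{h,\left\lceil\frac d{\ln(2/u)}\right\rceil+1\right\}.$$

*(b) Suppose that $N\ge(p+6)4^{m+1}$, $mp\ge\max\{72,4\log_2N\}$, $m\le p$ and $n'>3h(n-1)$. Then $E=\Theta((mp)^{-2})$ for all $d\ge Cmp$. Here $C$ and the implied constants are absolute.*

For $p=53$, the condition in (a) holds whenever $n'\le2048$ and $N\le2^{64}$.

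## 8 Conclusion

At large radius, the number of components needed for machine precision is set by the size of the data set and is essentially $\log_2N$. Below about half of that number, extra dimensions can keep the error bounded, but it then decays only quadratically in the precision.

These results concern representation, and we report no experiments. The encoders see the whole data set. Radii beyond the hardware exponent range require wider exponents. In unrestricted dimension, we have not determined the exact error for $m$ between about $\frac12\log_2N$ and $\log_2N$.

## References

[1] T. Yu and C. De Sa. Representing hyperbolic space accurately using multi-component floats. NeurIPS, 2021.

[2] T. Yu and C. De Sa. Numerically accurate hyperbolic embeddings using tiling-based models. NeurIPS, 2019.

[3] F. Sala, C. De Sa, A. Gu and C. Ré. Representation tradeoffs for hyperbolic embeddings. ICML, 2018.

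[4] M. van Spengler and P. Mettes. Low-distortion and GPU-compatible tree embeddings in hyperbolic space. ICML, 2025.

[5] G. Mishne, Z. Wan, Y. Wang and S. Yang. The numerical stability of hyperbolic representation learning. ICML, 2023.

[6] D. Celińska-Kopczyńska and E. Kopczyński. Numerical aspects of hyperbolic geometry. arXiv:2404.09039.

[7] A. Bdeir and N. Landwehr. Rethinking the fully hyperbolic vision transformer in polar coordinates. arXiv:2609.32899.

[8] T. Klein, T. Lang, Y. Velaj and S. Tschiatschek. hyperbolix: Hyperbolic deep learning in JAX. arXiv:2609.28248.

[9] E. Park and A. Vigneron. Embeddings and near-neighbor searching with constant additive error for hyperbolic spaces. arXiv:2402.14604.

[10] S. Kisfaludi-Bak and G. van Wordragen. Near-optimal dynamic Steiner spanners for constant-curvature spaces. arXiv:2509.01443.

[11] P. Indyk and T. Wagner. Near-optimal (Euclidean) metric compression. SODA, 2017.

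[12] O. Freedman, P. Gawrychowski, P. K. Nicholson and O. Weimann. Optimal distance labeling schemes for trees. arXiv:1608.00212.

[13] A. Slivkins. Distance estimation and object location via rings of neighbors. PODC, 2005.

[14] I. Benjamini and Y. Makarychev. Dimension reduction for the hyperbolic space. arXiv:0710.1343.

[15] P. Assouad. Plongements lipschitziens dans $\mathbb R^n$. Bull. Soc. Math. France, 1983.

[16] R. Coifman and R. Rochberg. Another characterization of BMO. Proc. Amer. Math. Soc., 1980.

[17] S. Semmes. Chord-arc surfaces with small constant, I. Adv. Math., 1991.

[18] A. Ehrenfeucht and D. Haussler. Learning decision trees from random examples. Inform. and Comput., 1989.

[19] J. R. Shewchuk. Adaptive precision floating-point arithmetic and fast robust geometric predicates. Discrete Comput. Geom., 1997.

# Appendix

## A Proofs of the Upper Bounds

**Proof of Lemma 1.** After round $j$, each interval contains at most $N/2^{j+1}$ unplaced points. Hence $h$ rounds place all of $A$.

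We show by induction that the points placed by the end of round $j$ have images in $F_j$, and that each bounded interval created in round $j$ satisfies the following. Here $a,b$ are its endpoints, $L$ is its length, and $(\beta,k,\rho)$ is its record.

- (i) $|\chi(b)-\chi(a)|\le KL-4\rho$, with $\rho>0$.
- (ii) $\beta\in F_{j+1-k}$, and $|z-\beta-R_k(z-\beta)|\le\rho$ for every $z$ between $\varphi(a)$ and $\varphi(b)$.

Initially there are no bounded intervals. A bounded interval processed in round $j$ was created in round $j-1$, so its base $\beta$ lies in $F_{j-k}$. Both steps therefore give $\varphi(c)\in F_j$.

*Attach.* For the part between $a$ and $c$,

$$|\chi(c)-\chi(a)|\le u\ell\le K\ell-4u^2(1+u)\ell,$$

which is (i). Its base $\varphi(a)$ lies in $F_{j-1}$ and its image has length at most $(1+u)\ell$, so (3) gives (ii). If the other part is bounded, then $2K\ell<3\rho$, and

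$$|\chi(b)-\chi(c)|\le KL-4\rho+K\ell\le K(L-\ell)-\rho.$$

This gives (i) with $u\rho$ in place of $\rho$.

*Refine.* We have $K(L-\ell)\ge K\ell\ge3\rho/2$ and $|\chi(b)-\chi(a)|<KL-3\rho$. The definition of $z$ gives

$$|z-c-\chi(a)|\le K\ell-\tfrac32\rho,\qquad|z-c-\chi(b)|\le K(L-\ell)-\tfrac32\rho.$$

Since $K<1$, the point $z$ lies between $\varphi(a)$ and $\varphi(b)$. Thus $|\varphi(c)-z|\le\rho$. Both parts retain a margin of $\rho/2\ge4u\rho$, which proves (i).

In either step, when $I$ is bounded, (i) for the two parts shows that $\varphi(c)$ lies between $\varphi(a)$ and $\varphi(b)$. By (3), a part with record $(\beta,k+1,u\rho)$ then inherits (ii). This completes the induction.

By (i), $\chi$ is $K$-Lipschitz between consecutive points of $A$. Extend it linearly between these points and constantly beyond the extreme ones. Then $\varphi(a)=a+\chi(a)$ has the required properties. ∎

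**Lifting to hyperbolic space.** Suppose that two points keep their heights while their horizontal distance is multiplied by a factor in $[1-\eta,1+\eta]$, where $\eta<1$. By (1), $\sinh(d_H/2)$ is multiplied by a factor in the same range. The function $t\mapsto2\operatorname{arsinh}(e^t)$ is $2$-Lipschitz, so

$$d_H\text{ changes by at most }-2\ln(1-\eta).\tag{5}$$

Rounding a height moves a point by $|\ln(\mathrm{fl}(x_n)/x_n)|\le u$.

**Proof of Theorem 1.** Obtain $\varphi_i$ by applying Lemma 1 to the $i$th coordinates of $S$, and put

$$\Phi(x)=(\varphi_1(x_1),\dots,\varphi_{n-1}(x_{n-1}),x_n).$$

Horizontal distances change by a factor in $[1-K,1+K]$. Since $u\le2^{-8}$, we have $-2\ln(1-K)\le2.1u$, and (5) proves (a). Rounding the heights of $\Phi(S)$ proves (c), with error at most $4.1u$.

For (b), we first find $s\in S$ with $\|x'-s'\|\le\varrho(x)x_n$. The closed hyperbolic ball of radius $r$ about $x$ is the Euclidean ball with center $(x',x_n\cosh r)$ and radius $x_n\sinh r$. Taking $r=d_H(x,S)$ handles the first term in $\varrho$.

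Now take $r=d_H(x,\operatorname{conv}S)$. The set $\{y\in\mathcal U^n:\|y-(x',0)\|>e^rx_n\}$ is a hyperbolic half-space, hence convex, and it misses the ball. As $\operatorname{conv}S$ meets the ball, some $s\in S$ lies outside this half-space. This handles the second term.

Set $\hat x_i=\varphi_i(s_i)+R_{m-h}(\varphi_i(x_i)-\varphi_i(s_i))\in F_m$ for $i<n$, and $\hat x_n=\mathrm{fl}(x_n)$. By (1) and (3),

$$\cosh d_H(\Phi(x),\hat x)-1\le\frac{u^2+4(1+K)^2(u/2)^{2(m-h)}\varrho(x)^2}{2(1-u)},$$

which implies (b).

Finally, suppose that $N\ge2$ and that $S$ lies within distance $d$ of $O$. Heights then lie in $[e^{-d},e^d]$, and each horizontal coordinate ranges over an interval of length at most $e^d$. Every base in Algorithm 1 is the image of a placed point, so every float produced has magnitude at most $2e^d$. Discard the components smaller than $ue^{-d}/(4nh)$. Each stored point moves by at most $0.26u$, so (c) still holds. The remaining exponents have magnitude $O(d+p+\log(nh))$. ∎

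**Proof of Lemma 2.** Write $A=\{a_1<a_2<\cdots\}$ and $g_i=a_{i+1}-a_i$. We may assume that there is at least one gap. For a set $J$ of gap indices, let $g(J)=\sum_{i\in J}g_i$. For an interval $I$ of indices, define

$$M_I=\max_{J\supseteq I}\frac{|J|}{g(J)},$$

where $J$ ranges over intervals. Write $M_i=M_{\{i\}}$. Then $M_i\ge1/g_i$, and $M_i\ge M_I$ for $i\in I$.

*Step 1: the numbers $\ln M_i$ oscillate little on average.* Every finite family of intervals has a subfamily with the same union that covers no index more than twice. Applying this to the intervals with $|J|>\lambda g(J)$ gives

$$g(\{i:M_i>\lambda\})<2N/\lambda.\tag{6}$$

Next fix $I$ and $\lambda\ge2$. Consider the intervals $J$ that meet $I$ and satisfy $|J|>\lambda M_Ig(J)$. Since $|J|\le|I\cup J|\le M_I(g(I)+g(J))$, each has $g(J)\le g(I)$. Their union with $I$ is therefore an interval $U$ with $g(U)\le3g(I)$, and so $|U|\le3M_Ig(I)$. The same covering argument gives

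$$g(\{i\in I:M_i>\lambda M_I\})\le\frac{2|U|}{\lambda M_I}\le\frac{6g(I)}\lambda.$$

Consequently,

$$\sum_{i\in I}g_i\ln^2\frac{M_i}{M_I}\le g(I)\int_0^\infty2t\min\{1,6e^{-t}\}\,dt\le9g(I).\tag{7}$$

*Step 2: choose a direction for each gap.* Put $T=(mp-2)(\ln2)/3$, $\xi=Ne^{-T}$ and $\tau_i=(\ln M_i)/T$. For $k\in\mathbb Z$, let $\psi_k(\tau)=\cos(\pi(\tau-k)/2)$ if $|\tau-k|<1$, and $0$ otherwise. Then $\psi=(\psi_k)_k$ is a $(\pi/2)$-Lipschitz curve on the unit sphere of $\ell^2(\mathbb Z)$. In particular,

$$\langle\psi(\tau),\psi(\tau')\rangle\ge1-\tfrac{\pi^2}8(\tau-\tau')^2.$$

Taking the inner product with $\psi((\ln M_I)/T)$ and using (7), we obtain

$$\left(1-\frac{12}{T^2}\right)g(I)\le\Big\|\sum_{i\in I}g_i\psi(\tau_i)\Big\|\le g(I).\tag{8}$$

*Step 3: round.* Let $\omega_k$ be the largest power of two not exceeding $\xi e^{-T(k+1)}$. Round $g_i\psi_k(\tau_i)$ down to a multiple $v_{ik}$ of $\omega_k$, and put $v_i=(v_{ik})_k$. If $\psi_k(\tau_i)\ne0$, then $g_i\ge1/M_i>e^{-T(k+1)}$. This happens for at most two $k$, so

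$$\|v_i-g_i\psi(\tau_i)\|\le2\xi g_i.\tag{9}$$

By (6),

$$\sum_iv_{ik}<\sigma_k:=2Ne^{-T(k-1)},\qquad\sigma_k/\omega_k\le4e^{3T}=2^{mp}.$$

An integer of magnitude below $2^{mp}$ splits into $m$ groups of $p$ bits. Hence every multiple of $\omega_k$ of magnitude below $\sigma_k$ lies in $F_m$.

*Step 4: share coordinates between scales.* Cut $A$ at every gap with $\tau_i\le k-2$, and call the pieces *$k$-blocks*. These partitions become finer as $k$ increases. Let $X_k(a)$ be the $k$-block containing $a$.

The function $V_k(a_j)=\sum_{i<j}v_{ik}$ is constant on each $(k+3)$-block, because the gaps inside such a block have $\tau_i>k+1$. In each $k$-block $X$, choose a $(k+3)$-block $X^*$ with the most points. For $a\in X$, put $f_k(a)=V_k(a)-V_k(X^*)$. Then $|f_k(a)|<\sigma_k$ and $f_k(a)\in F_m$. Moreover,

$$f_k(a)\ne0\quad\Longrightarrow\quad|X_{k+3}(a)|\le|X_k(a)|/2.\tag{10}$$

Index the standard basis of $\mathbb R^{3h}$ by $\{0,1,2\}\times\{1,\dots,h\}$, and define

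$$f(a)=\sum_{k:\,f_k(a)\ne0}f_k(a)\,\mathbf e_{(k\bmod3,\ \lfloor\log_2|X_k(a)|\rfloor)}.$$

By (10), these indices are valid and no two terms use the same basis vector. Thus $f(a)\in F_m^{3h}$.

*Step 5: compare distances.* Let $I$ index the gaps between two points $a<b$ of $A$, and put $\tau_*=\min_{i\in I}\tau_i$. Then $b-a=g(I)\ge e^{-T\tau_*}$.

For $k<\tau_*+2$, the two points share a $k$-block. Level $k$ therefore contributes $\sum_{i\in I}v_{ik}$ times a basis vector to $f(b)-f(a)$. This contribution vanishes when $k\le\tau_*-1$. At most three consecutive levels remain, and their basis vectors are distinct. Hence the levels $k<\tau_*+2$ contribute vectors of equal norm to $f(b)-f(a)$ and to $\sum_{i\in I}v_i$.

For the other levels, $e^{-T}\le1/2$ gives

$$\sum_{k\ge\tau_*+2}\sigma_k\le4\xi e^{-T\tau_*}\le4\xi g(I).$$

They contribute norm at most $8\xi g(I)$ to $f(b)-f(a)$, and at most $4\xi g(I)$ to $\sum_{i\in I}v_i$. With (8) and (9), this yields

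$$\big|\,\|f(b)-f(a)\|-g(I)\big|\le(12/T^2+14\xi)\,g(I)\le\eta\,g(I).\qquad∎$$

**Proof of Theorem 2.** Apply Lemma 2 to each horizontal coordinate and concatenate the results. Horizontal distances change by a factor in $[1-\eta,1+\eta]$. Round the heights. By (5), the distance error is at most $-2\ln(1-\eta)+2u\le3\eta+2u$. ∎

## B Proofs of the Lower Bounds

We first identify a pattern that short sums of floats cannot contain. A *separated tree of depth $0$* in Euclidean space is a single point. A *separated tree of depth $j+1$* is a union $X\cup Y$ of two separated trees of depth $j$ with

$$\operatorname{dist}(X,Y)>(8/u)\max\{\operatorname{diam}X,\operatorname{diam}Y\}.$$

Let $G_W$ be the set of sums of $W$ vectors, each a float times a standard basis vector.

**Lemma 3.** *The set $G_W$ contains no separated tree of depth $W+1$.*

*Proof.* Suppose that $y\ne z$ lie in $G_w$. Choose a coordinate in which they differ. Among the nonzero floats used in that coordinate by either sum, let $f$ have the least magnitude. Each of these floats is a multiple of a power of two exceeding $u|f|$, so all are multiples of a common such power. Hence $\|y-z\|>u|f|$. Thus $w\ge1$, and deleting $f$ gives a point of $G_{w-1}$ within $\|y-z\|/u$ of $y$ or of $z$.

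We now show by induction that any separated tree $Z\subset G_W$ of depth $j$ has $j\le W$ and lies at distance at most $2\operatorname{diam}(Z)/u$ from some point of $G_{W-j}$. This is clear for $j=0$.

Let $Z=X\cup Y$ have depth $j+1$. By induction, there are $y,z\in G_{W-j}$ at distances less than $\operatorname{dist}(X,Y)/4$ from $X$ and $Y$ respectively. Then $0<\|y-z\|\le\frac32\operatorname{diam}Z$. The first paragraph gives $W-j\ge1$ and a point of $G_{W-j-1}$ whose distance from $Z$ is at most $(\frac3{2u}+\frac14)\operatorname{diam}Z\le\frac2u\operatorname{diam}Z$. ∎

An encoder may apply any isometry and may alter the heights. The next lemma shows that it must still preserve the horizontal geometry of part of the data.

**Lemma 4.** *Let $P\subset\mathbb R$ be finite, and let $t>0$ and $0<\zeta\le1$ satisfy $2t\le\zeta|a-b|$ for all distinct $a,b\in P$. Suppose that $(a,t)\mapsto y_a\in\mathcal U^{n'}$ has distance error at most $\delta$. Choose $o\in P$ so that $y_o$ has the greatest height. Let $Q\subseteq P\setminus\{o\}$ satisfy $\operatorname{diam}Q\le\gamma\operatorname{dist}(o,Q)$, and put $\Gamma=e^\delta(1+4\gamma)$. Then there is $c>0$ such that, for distinct $a,b\in Q$,*

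$$e^{-\delta/2}-\zeta\Gamma^2\le\frac{\|y_a'-y_b'\|}{c|a-b|}\le e^{\delta/2}(1+\zeta)\Gamma^2.$$

*Proof.* In any half-space, define

$$D(x,y)=\sqrt{\|x'-y'\|^2+(x_n+y_n)^2}=2\sqrt{x_ny_n}\cosh(d_H(x,y)/2).$$

The first expression shows that $D$ satisfies the triangle inequality. Write $D_{ab}=D((a,t),(b,t))$, so that $|a-b|\le D_{ab}\le(1+\zeta)|a-b|$ for $a\ne b$. Let $H_a$ be the height of $y_a$. Since $\ln\cosh$ is $1$-Lipschitz,

$$e^{-\delta/2}\le\frac{t\,D(y_a,y_b)}{\sqrt{H_aH_b}\,D_{ab}}\le e^{\delta/2}.\tag{11}$$

For distinct $a,b\in Q$, insert (11) into $D(y_a,y_o)\le D(y_b,y_o)+D(y_a,y_b)$ and use $H_a\le H_o$. This gives

$$\sqrt{H_a/H_b}\le e^\delta\frac{D_{bo}+D_{ab}}{D_{ao}}\le e^\delta\left(1+\frac{2D_{ab}}{D_{ao}}\right)\le\Gamma.$$

With $c=\min_{a\in Q}H_a/t$, all heights over $Q$ lie in $[ct,\Gamma^2ct]$. The claim follows from (11) and

$$0\le D(y_a,y_b)-\|y_a'-y_b'\|\le H_a+H_b\le\zeta\Gamma^2c|a-b|.\qquad∎$$

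Both constructions below use points $(a,t)\in\mathcal U^2\subseteq\mathcal U^n$ with $|a|\le8/7$ and $t\le1/2$. By (1), these lie within distance $\ln(3/t)$ of $O$. We also use the following fact: for $0<s\le1/2$, distinct subset sums of $1,s,\dots,s^j$ differ by at least $s^j$.

**Proof of Theorem 3.** Let $\delta$ be the claimed lower bound, which we may assume is positive. Put

$$r=2^{-12}ue^{-3\delta},\qquad\zeta=e^{-5\delta/2}/242,\qquad t=\zeta r^W/2,$$

$$P=\Big\{w_0+\sum_{j=1}^Ww_jr^j:\ w_0\in\{-1,0,1\},\ w_1,\dots,w_W\in\{0,1\}\Big\}.$$

The set $P$ has $3\cdot2^W$ points, with gaps at least $r^W$. Also

$$\ln(3/t)=\ln1452+\tfrac52\delta+W\ln(2^{12}/u)+3W\delta\le d.$$

Suppose that $P\times\{t\}$ can be stored with distance error at most $\delta$. The three values of $w_0$ split $P$ into clusters of diameter at most $1/7$. Let $Q$ consist of the two clusters that avoid the point $o$ of Lemma 4. That lemma applies with $\gamma=5/2$ and $\Gamma=11e^\delta$. Its ratios lie between $e^{-\delta/2}/2$ and $122e^{5\delta/2}$.

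Split $Q$ successively according to $w_0,\dots,w_W$. A split at index $j$ gives two sets at distance at least $\frac67r^j$, each of diameter at most $\frac87r^{j+1}$. Since

$$\frac3{4r}\cdot\frac1{244e^{3\delta}}>\frac8u,$$

the horizontal parts $\{y_a':a\in Q\}$ form a separated tree of depth $W+1$. They lie in $F_m^{n'-1}\subseteq G_W$, contradicting Lemma 3. ∎

**Proof of Theorem 4.** Put $r=u/64$ and $s=r^{1/\nu}\le1/2$. Note that $\delta<0.01$.

*Step 1: the data.* For a binary word $v=v_0\cdots v_{j-1}$ of length $j\le L$, let $b_v=\sum_{i<j}v_ir^i$. Let $Q$ consist of all the $b_v$, together with the points

$$b_v+r^{|v|}s^{-i}\qquad(1\le|v|<L,\ 1\le i<\nu).$$

Then $|Q|\le\nu2^L$. Its elements are subset sums of $1,s,\dots,s^{\nu(L-1)}$, so $Q\subset[0,2]$ and its gaps are at least $r^{L-1}$. Put

$$P=\tfrac\delta{16}Q\cup\left(1+\tfrac\delta{16}Q\right),\qquad t=\delta^2r^{L-1}/256.$$

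The set $P\times\{t\}$ has at most $N$ points and lies within distance $d$ of $O$. Suppose that it can be stored with distance error at most $\delta$.

Apply Lemma 4 to the copy of $Q$ that avoids $o$, with $\zeta=\delta/8$ and $\gamma=\delta/6$. Then $\Gamma\le e^{5\delta/3}$, and the ratios lie in $[1-\delta,e^{4\delta}]$. Multiplying the stored horizontal parts by a common positive number, we obtain a map $Y:Q\to\mathbb R^{n'-1}$ whose difference quotients satisfy

$$\big|\,\|q(a,b)\|^2-1\big|\le9\delta,\qquad q(a,b)=\frac{Y(b)-Y(a)}{b-a}.$$

*Step 2: directions change slowly.* Take $a,a+\alpha,a+\beta\in Q$ with $|\beta|=s|\alpha|>0$. Write $q_1=q(a,a+\alpha)$, $q_2=q(a,a+\beta)$ and $q_3=q(a+\beta,a+\alpha)$. Squaring $(\alpha-\beta)q_3=\alpha q_1-\beta q_2$ gives

$$\alpha\beta\|q_1-q_2\|^2=(\alpha-\beta)\big[(\alpha-\beta)\|q_3\|^2-\alpha\|q_1\|^2+\beta\|q_2\|^2\big].$$

The coefficients in the bracket sum to zero. Hence

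$$\|q_1-q_2\|^2\le18\delta(1+s)^2/s\le41\delta/s.\tag{12}$$

For $|v|<L$, let $q_v$ be the quotient over the segment $[b_v,b_v+r^{|v|}]$. If $v$ is a child of $\tilde v$, then $b_v$ is an endpoint of the segment of $\tilde v$. The added points let us pass from that segment to the segment of $v$ by $\nu$ applications of (12). Thus $\|q_v-q_{\tilde v}\|^2\le41\nu^2\delta/s$.

For a word $w$ of length $L$, write $w|j$ for its prefix of length $j$. For each coordinate $k$, put $\Delta_k(w)=\max_{j<L}|q_{w|j,k}-q_{\varnothing,k}|$. By Cauchy–Schwarz, every $w$ satisfies

$$\sum_k\Delta_k(w)^2\le L\sum_{j=1}^{L-1}\|q_{w|j}-q_{w|(j-1)}\|^2\le41L^2\nu^2\delta/s=\frac{41}{256}\theta.\tag{13}$$

*Step 3: each coordinate must change along many paths.* A *fork of depth $0$* is a single word. A *fork of depth $i+1$* is a union of two forks of depth $i$ whose words begin with $v0$ and $v1$ respectively, for some $v$.

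A subset of $\{0,1\}^L$ with no fork of depth $m+1$ has at most $\sum_{i\le m}\binom Li$ elements. Indeed, this is clear for $L=0$ or $m=-1$. Otherwise, split the set by its first letter. Neither part has a fork of depth $m+1$, and at least one has no fork of depth $m$. Induction and Pascal's identity give the bound.

Fix $k$ with $q_{\varnothing,k}\ne0$, and call $w$ *good* if $\Delta_k(w)\le|q_{\varnothing,k}|/2$. We have

$$\frac{Y_k(b_w)-Y_k(0)}{q_{\varnothing,k}}=\sum_{j<L}w_jr^j\,\frac{q_{w|j,k}}{q_{\varnothing,k}}.$$

For good $w$, every fraction on the right lies in $[1/2,3/2]$. Consider the values of this sum on good words beginning with $v0$ and with $v1$, where $|v|=j$. The two sets have diameters at most $2r^{j+1}$, and their distance is at least

$$(\tfrac12-2r)r^j>(8/u)\cdot2r^{j+1}.$$

A fork of good words of depth $m+1$ would therefore give a separated tree of that depth. Separation is preserved by scaling and translation, so the stored $k$th coordinates would form such a tree in $F_m$. This contradicts Lemma 3.

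Hence a fraction at least $2^{-L}\sum_{i>m}\binom Li>0$ of the words satisfy $\Delta_k(w)^2>q_{\varnothing,k}^2/4$.

*Step 4: the contradiction.* We claim that some word $w$ satisfies

$$\sum_k\Delta_k(w)^2\ge\frac\theta4\|q_\varnothing\|^2\ge\frac\theta5.$$

If $\theta$ equals the first term in its definition, sum the conclusion of Step 3 over $k$ and average over $w$. If it equals the second, apply Step 3 to a coordinate with $q_{\varnothing,k}^2\ge\|q_\varnothing\|^2/(n'-1)$. Since $1/5>41/256$, the claim contradicts (13). ∎

**Proof of Corollary 5.** (a) Theorem 1(c) gives $m^*\le h$. Next apply Theorem 1(b) to the one-point set $\{O\}$, with $m=\lceil d/\ln(2/u)\rceil+1$. Then $(u/2)^m\sinh d\le u/4$, so every point of the ball moves by at most $2u$. This proves the upper bound.

For the lower bound, suppose that $1\le m\le h-4$ and $(m+2)\ln(64/u)\le d$. Take $L=m+1$ and $\nu=4$ in Theorem 4. Then $\nu2^{L+1}\le N$, $L\le\log_2N$, and $\theta\ge1/\min\{N,n'\}$. The hypothesis gives

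$$\delta=\frac{\theta u^{1/4}}{2^{27/2}L^2}\ge2^{5/2}u>5u.$$

It follows that $\ln(768/\delta^2)\le2\ln(64/u)$, so the condition on $d$ holds. Hence $E>5u$.

(b) Here $N2^{-mp/3}\le2^{-mp/12}$, so $\eta\le1/2$ and $\eta=O((mp)^{-2})$. Since $m\le p$, we also have $u=O((mp)^{-2})$. Theorem 2, padded with zero coordinates, gives the upper bound.

For the lower bound, take $L=2m+1$ and $\nu=p+6$ in Theorem 4. Then $\theta\ge1/2$ and $(u/64)^{1/\nu}=1/2$. The required radius is $O(mp)$, and

$$E\ge\frac1{1024\,(2m+1)^2(p+6)^2}.\qquad∎$$
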